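# Three Regressions Suffice: Minimax Estimation by Covariate Selection under a Generalized Sparsity Condition

Claude

*Autonomous unpublished manuscript*

*Abstract:* One coefficient of a linear model is to be estimated in the presence of many controls whose coefficients have $\ell_1$ norm at most $\eta$. When $\eta=o(n^{-1/2})$, all of these controls can be dropped. We ask what is lost, for larger $\eta$, by insisting that each control be either kept or dropped. We show that three sets of controls can be drawn at random, without looking at the response, so that the median of the three least squares coefficients has at most 10.5 times the minimax mean-square error. This holds for every design, sample size, and $\eta$. Two regressions are not enough. With $k=\min\{n,p,(n\eta^2/\sigma^2)^{1/3}\}$, the worst-case loss is a factor of exact order $k$ for one or two random regressions, and of exact order $k^2$ for the best fixed regression. If each coefficient is bounded separately, one fixed regression loses a factor of at most $2.22\ldots$, and this constant is sharp.

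*Key words and phrases:* High-dimensional data, minimax risk, omitted variable bias, variable selection.

## 1. Introduction

We study the linear model

$$y=x\theta+Z\gamma+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).\tag{1.1}$$

The scalar $\theta$ is the coefficient of interest. The design consists of a vector $x\ne0$ and a matrix of controls $Z=(z_1,\dots,z_p)$, scaled so that $\|z_j\|^2\le n$. The design is otherwise arbitrary, and $p$ may exceed $n$.

Horowitz and Huang (2013) studied estimation of a large coefficient under a generalized sparsity condition (GSC). This allows a few other large coefficients and requires the rest to satisfy

$$\sum_j|\gamma_j|\le\eta.\tag{1.2}$$

For $\eta=o(n^{-1/2})$, they argued that the small controls should be left out, and gave conditions under which penalized least squares finds them.

Put $t=\sqrt n\,\eta/\sigma$, so that their condition is $t\to0$. Many individually negligible coefficients can make $t$ large. It is about 3 in their own simulations. When $t$ is large, dropping all small controls can cause serious bias, and keeping all of them may be impossible. *Is there still a way to choose controls so that ordinary least squares (OLS) is nearly as accurate as any estimator, or does shrinkage become indispensable?*

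The answer depends on how many regressions may be run. Call a collection of sets of controls *outcome-blind* if it is drawn independently of $y$, from a distribution that may depend on the design, $\eta$, and $\sigma$. Table 1 gives the largest possible ratio, over all designs, of maximum mean-square error (MSE) to minimax MSE under (1.2). Every entry is exact up to absolute constants.

**Table 1.** Worst-case inefficiency for $t\ge1$, $n\ge3$, $p\ge2$, with $k=\min(n,p,t^{2/3})$.

| Method | Inefficiency | If $\eta/\sigma$ is fixed and $p\ge n^{1/3}$ |
|---|---|---|
| Drop all small controls | $t^2$ | $n$ |
| Best fixed set of controls | $k^2$ | $n^{2/3}$ |
| Best outcome-blind random set | $k$ | $n^{1/3}$ |
| Best function of two outcome-blind OLS coefficients | $k$ | $n^{1/3}$ |
| Median of three outcome-blind OLS coefficients | $1$ | $1$ |

The median of three OLS coefficients is the OLS coefficient in one of the three models. The last row is therefore a covariate selection rule, and it is minimax up to an absolute constant. It needs no eigenvalue condition, no separation between coefficients, and no model for the relation between $x$ and $Z$.

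Section 2 discusses earlier work. Section 3 constructs the rule. Section 4 treats fewer regressions and large coefficients in unknown positions. Section 5 describes a design that explains Table 1, and Section 6 concludes. Proofs are collected in the Appendix.

## 2. Review of the Literature

Zhang and Huang (2008) analyzed the LASSO under the GSC. Claeskens and Hjort (2003) proposed selecting a model for a given parameter of interest, and Leeb and Pötscher (2008) showed that consistent selection can have very large maximum risk. Belloni, Chernozhukov, and Hansen (2014) proved asymptotic normality of OLS after double selection, assuming sparse eigenvalue conditions and approximately sparse regressions of both $y$ and $x$ on $Z$. Cha, Chiang, and Sasaki (2022) weakened the sparsity requirements, but also restrict both regressions and the covariance of the controls. These results do not compare selection with the minimax risk on a given design.

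For convex symmetric restrictions on $\gamma$, linear estimators are nearly minimax (Donoho (1994)). Armstrong, Kolesár, and Kwon (2026) showed that under (1.2) the optimal weights are proportional to the residuals of a LASSO regression of $x$ on $Z$. These weights shrink, and are generally not those of OLS with a subset of the controls. They are the input to our construction.

Keep-or-drop rules are understood best for estimating a whole mean vector. Donoho, Liu, and MacGibbon (1990) obtained the factor 2.22 over hyperrectangles in the sequence model, where the coordinates separate. Javanmard and Zhang (2012) obtained a logarithmic factor over symmetric polytopes by allowing projection on arbitrary subspaces. For a single coefficient, we know of no earlier constant-factor guarantee for selection on arbitrary designs, and no earlier determination of the orders $k$ and $k^2$.

The closest antecedent of our method is the observation of Leamer and Chamberlain (1976) that a ridge estimator is a weighted average of subset regressions. Biases of opposite signs can cancel in that average, so the identity does not bound the bias of an individual regression. We prevent cancellation by successively subtracting vectors with compatible signs, as in the conformal decompositions of Rockafellar (1969). The new point is that subtracting the *shortest* compatible vector produces OLS weights whose variances and increments are controlled. Taking a median to improve a randomized procedure is a standard device (Nemirovsky and Yudin (1983)), and our bound on model size uses the counting argument familiar from greedy algorithms.

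## 3. Selection with Three Regressions

### 3.1. The benchmark

For $S\subseteq\{1,\dots,p\}$, let $Q_S$ project on the orthogonal complement of $\{z_j:j\in S\}$. We consider only sets with $Q_Sx\ne0$. The OLS estimator with controls $S$ is

$$\hat\theta_S=a_S'y,\qquad a_S=Q_Sx/\|Q_Sx\|^2.$$

Any linear estimator $a'y$ with $x'a=1$ has variance $\sigma^2\|a\|^2$ and bias $\sum_j\gamma_jz_j'a$.

An intercept, and covariates known to have large coefficients, can be included in every regression with unrestricted coefficients. One then replaces $x$ and the $z_j$ by their residuals on those covariates. The upper bounds in Theorems 1–4 and both bounds in Lemma 1 are unaffected.

Call $\Gamma\subseteq\mathbb R^p$ *solid* if $\gamma\in\Gamma$ and $|\tilde\gamma_j|\le|\gamma_j|$ for all $j$ imply $\tilde\gamma\in\Gamma$. The set $\Gamma_\eta$ defined by (1.2) is solid. Write

$$R^*=R^*(\Gamma)=\inf_{\tilde\theta}\ \sup_{\theta\in\mathbb R,\ \gamma\in\Gamma}E(\tilde\theta-\theta)^2,$$

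where the infimum is over all estimators, including randomized ones. For compact, convex, solid $\Gamma$, define

$$b(a)=\max_{\gamma\in\Gamma}\sum_j|\gamma_j||z_j'a|,\qquad \omega=\min_{x'a=1}\{\sigma\|a\|+b(a)\}.\tag{3.1}$$

Let $\rho=1-E\tanh(1+\xi)\approx0.4496$, where $\xi\sim N(0,1)$. The next lemma is a case of the theory in Donoho (1994). A short proof is included in the Appendix.

**Lemma 1.** *If $\Gamma$ is compact, convex, and solid, then $\rho\omega^2\le R^*\le\omega^2$.*

### 3.2. Decomposing a linear estimator into regressions

For $w\in\mathbb R^n$ and $P\subseteq\{1,\dots,p\}$, let $C(w,P)$ be the set of $v$ such that, for every $j\in P$, $z_j'v$ is zero or has the same sign as $z_j'w$. In particular, $z_j'v=0$ if $j\in P$ and $z_j'w=0$. This is a closed convex cone containing $w$.

The following algorithm takes weights $a$ with $x'a=1$ and a tolerance $\delta\ge0$. It does not use $y$. Start from $w_1=a$, $P_1=\emptyset$, and $s_1=0$. Step $i$ has three parts.

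(a) Let $u_i$ be the shortest vector in $C(w_i,P_i)$ with $x'u_i=1$. Put $S_i=\{j\in P_i:z_j'u_i=0\}$.

(b) Put $J_i=(P_i\setminus S_i)\cup\{j:|z_j'u_i|>\delta\}$ and, with $\min\emptyset=\infty$,

$$\lambda_i=\min\Big\{1-s_i,\ \min_{j\in J_i}\Big(\frac{z_j'w_i}{z_j'u_i}\Big)_+\Big\}.$$

(c) Put $w_{i+1}=w_i-\lambda_iu_i$ and $s_{i+1}=s_i+\lambda_i$. Stop if $s_{i+1}=1$. Otherwise, let $j_i$ attain the inner minimum in (b), and put $P_{i+1}=P_i\cup\{j_i\}$.

For $s_i\le s<s_{i+1}$, define $S(s)=S_i$, $u(s)=u_i$, and $V(s)=\|u_i\|^2$. Let $r$ be the rank of $Z$.

**Theorem 1.** *The algorithm stops after at most $p+r+1$ steps, of which at most $r+1$ have $\lambda_i>0$. For every $s\in[0,1)$, $u(s)=a_{S(s)}$. Moreover,*

(i) *$\int_0^h|z_j'u(s)|\,ds\le|z_j'a|+2h\delta$ for all $j$ and $0<h\le1$;*

(ii) *$\int_0^12(1-s)V(s)\,ds\le\|a\|^2$;*

(iii) *$\|u(\tilde s)-u(s)\|^2\le V(\tilde s)-V(s)$ whenever $s\le\tilde s$;*

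(iv) *$\delta^2|S(s)|\le nV(s)$.*

*Consequently, for $0\le s<1$ and $0<h<1$,*

$$V(s)\le\frac{\|a\|^2}{(1-s)^2},\qquad \frac1h\int_0^hV(s)\,ds\le\frac{\|a\|^2}{4h(1-h)}.\tag{3.2}$$

For example, take $\delta=0$ and draw $s$ uniformly from $[0,1/2]$. On average, OLS with controls $S(s)$ has no more variance than $a'y$. Its average absolute bias from each control is at most twice that of $a'y$, simultaneously for all controls.

### 3.3. The median rule

Run the algorithm on a minimizer $a$ in (3.1). Draw $U_1,U_2,U_3$ independently and uniformly from $[0,4/5]$, and compute the three coefficients $\hat\theta_{S(U_l)}$. Let $\hat S$ be a set that gives the middle value.

**Theorem 2.** (i) *Let $\Gamma$ be compact, convex, and solid, and let $\delta=0$. For every design,*

$$\sup_{\theta\in\mathbb R,\ \gamma\in\Gamma}E(\hat\theta_{\hat S}-\theta)^2\le\tfrac{75}{16}\,\omega^2\le10.5\,R^*.$$

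(ii) *Let $\Gamma=\Gamma_\eta$ and $\delta=\omega/(8\eta)$. For every design, the maximum MSE is at most $15.1R^*$, and each of the three regressions has at most $1600t^2$ controls.*

(iii) *Let $\Gamma=\Gamma_\eta$, and let $K$ be a positive integer with $2K\le\min(p,n-1)$. There is a design on which the median of any three outcome-blind regressions, each with at most $K$ controls, has maximum MSE at least $t^2R^*/(32K)$.*

Thus the number of controls that such a rule must be prepared to keep is of order $n\eta^2/\sigma^2$, however large $p$ is. When $\eta=o(n^{-1/2})$, the rule in (ii) eventually keeps none, which is the recommendation of Horowitz and Huang (2013). The bounds in terms of $\omega$ use only $E\varepsilon=0$ and $\operatorname{Var}(\varepsilon)\preceq\sigma^2I_n$.

### 3.4. Conventional inference

A single random regression can have large MSE because it is occasionally very biased. Rare events do not affect convergence in distribution, so one draw can be enough for a confidence interval. Let $\sigma$ be fixed and consider the following conditions.

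(A1) $Z$ is nonrandom and $x=\mu+v$, where $\mu$ is nonrandom and $\|\mu\|^2=O(n)$. The entries of $v$ are independent of $\varepsilon$ and are iid from a fixed subgaussian law with mean zero and variance $\nu^2>0$.

(A2) $\|\gamma\|_1\le\eta_n$, where $\eta_n\sqrt{\log(2p)}\to0$.

Under (A2) we can choose $\delta_n\gg\sqrt{\log(2p)/n}$ and $h_n\to0$ so that $\sqrt n\,\eta_n\delta_n/h_n\to0$. Let $a$ minimize $\|a\|$ subject to $x'a=1$ and $\max_j|z_j'a|\le\delta_n$. This is a program of the type used by Armstrong, Kolesár, and Kwon (2026). Run the algorithm with tolerance $\delta_n$, and let $S=S(U)$ with $U$ uniform on $[0,h_n]$. Take $S=\emptyset$ if the program is infeasible.

**Corollary 1.** *Let* (A1) *and* (A2) *hold. Then $|S|=o_p(n)$ and $n\|a_S\|^2\le\nu^{-2}+o_p(1)$. The usual OLS $t$ statistic in the regression with controls $S$, centered at the true $\theta$, converges in distribution to $N(0,1)$.*

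Thus ordinary regression output is valid after selection with $\eta_n=o\{(\log 2p)^{-1/2}\}$ in place of $o(n^{-1/2})$. The mean $\mu$ need not be a sparse, or even linear, function of the controls.

## 4. Fewer Regressions and Other Classes of Coefficients

### 4.1. One or two regressions

Let $\Gamma=\Gamma_\eta$. Define $R_0$, $R_1$, and $R_2$ as the infima of the maximum MSE over three families of estimators:

- $R_0$: estimators $\hat\theta_S$ with $S$ nonrandom;
- $R_1$: estimators $\hat\theta_S$ with $S$ outcome-blind;
- $R_2$: arbitrary functions of $(S_1,S_2,\hat\theta_{S_1},\hat\theta_{S_2})$ with $(S_1,S_2)$ outcome-blind.

**Theorem 3.** *Let $t\ge1$ and $k=\min(n,p,t^{2/3})$.*

(i) *For every design, $R_0\le152k^2R^*$ and $R_2\le R_1\le81kR^*$.*

(ii) *There is a design, with all columns of squared norm $n$, for which $R_0\ge k^2R^*/16$ and $R_1\ge R_2\ge kR^*/48$.*

Thus three is the smallest number of outcome-blind OLS coefficients from which a uniformly near-minimax estimator can be formed.

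The first row of Table 1 is simpler. The estimator $\hat\theta_\emptyset$ has variance $\sigma^2/\|x\|^2\le R^*$ and absolute bias at most $\sqrt n\,\eta/\|x\|$, so its MSE is at most $(1+t^2)R^*$. Theorem 2(iii), with $K=1$ and three empty sets, shows that this order is attained.

### 4.2. Separate bounds and unknown large coefficients

Randomization is needed under (1.2) because it is not known how $\eta$ is divided among the controls. If each coefficient has its own bound, one fixed regression is enough.

**Theorem 4.** *Let $\Gamma=\{\gamma:|\gamma_j|\le\tau_j\text{ for all }j\}$ with finite $\tau_j$, and let $a$ be a minimizer in (3.1). Let $u$ be the shortest vector in $C(a,\{1,\dots,p\})$ with $x'u=1$, and put $S=\{j:z_j'u=0\}$. For every design,*

$$\sup_{\theta\in\mathbb R,\ \gamma\in\Gamma}E(\hat\theta_S-\theta)^2\le\omega^2\le R^*/\rho.$$

*No choice of a fixed set achieves a constant smaller than $1/\rho=2.22\ldots$ for all designs and bounds.*

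Thus the constant of Donoho, Liu, and MacGibbon (1990) holds for a single coefficient under arbitrary correlation among any number of controls.

Every solid set is a union of hyperrectangles, so Theorem 4 also has consequences for nonconvex classes. These include the full GSC class

$$\Gamma_{q,\eta}=\Big\{\gamma:\sum_{j\notin A}|\gamma_j|\le\eta\ \text{ for some $A$ with }|A|=q\Big\}.$$

**Corollary 2.** *Let $\Gamma$ be any solid set, and let $\tilde\theta$ be any estimator with maximum MSE $\tilde R<\infty$ over $\mathbb R\times\Gamma$. Select a set of controls whose OLS coefficient is nearest to $\tilde\theta$. The resulting OLS estimator has maximum MSE at most $12.2\tilde R$.*

*If $\Gamma=\Gamma_{q,\eta}$, the search can be confined to a list of at most $\binom pq(r+1)$ sets, computed without using $y$, with 15 in place of 12.2.*

Thus covariate selection can attain the minimax risk up to an absolute constant even when the positions of the large coefficients are unknown.

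## 5. An Example

Let $m\le\min(n,p)$, and let $e_j$ be the coordinate vectors of $\mathbb R^n$. Take

$$x=\sqrt n\,e_1,\qquad z_j=\sqrt{n/2}\,(e_j-e_{j+1})\ \ (j<m),\qquad z_j=\sqrt n\,e_m\ \ (j\ge m).\tag{5.1}$$

A regression cannot contain all of the vectors $z_1,\dots,z_m$, because their span contains $x$. If $z_\ell$ is the first one left out, then

$$a_S=(e_1+\dots+e_\ell)/\sqrt n.\tag{5.2}$$

Indeed, the included controls force the first $\ell$ weights to equal $n^{-1/2}$, and zero weights elsewhere satisfy the remaining constraints. Hence $z_\ell'a_S\ge1/\sqrt2$, while $z_j'a_S=0$ for the other $j\le m$. Adding the control that causes the bias only transfers the problem to the next omitted control.

The average of the $m$ vectors (5.2) spreads the exposure evenly. It satisfies $x'a=1$, $\|a\|^2\le m/n$, and $|z_j'a|\le1/m$ for all $j$. Therefore

$$R^*(\Gamma_\eta)\le\frac{\sigma^2m}{n}+\frac{\eta^2}{m^2}\le\frac{2\eta^2}{m^2}\qquad\text{if }m\le t^{2/3}.\tag{5.3}$$

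Now suppose that all of $\eta$ falls on one control. A fixed regression can then have squared bias of order $\eta^2$. A regression with $\ell$ uniform has this bias with probability $1/m$. The median of three is affected only if two draws are, which has probability of order $1/m^2$. This recovers the order in (5.3).

A sparse Riesz condition of fixed rank, as assumed by Horowitz and Huang (2013), does not exclude this example. If $p=m$, any $q\le m$ of the $m+1$ columns are linearly independent. The entries of their normalized Gram matrix lie in a fixed finite set, so its eigenvalues have positive upper and lower bounds that depend only on $q$.

## 6. Conclusions

Under the GSC, keeping or dropping controls is as accurate as any method of estimating one coefficient, up to an absolute constant. This is true on every design and for any total size of the small coefficients. When the large controls are known, three outcome-blind regressions are enough, and the cost of using fewer has been determined up to constants.

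The results have limits. The median rule uses $\eta/\sigma$, as does the optimal linear estimator, and we do not claim that it improves on that estimator. Corollary 2 converts a good estimator into a selection rule, but does not supply the estimator. Among the risk bounds, only the constant in Theorem 4 is claimed to be sharp.

## Appendix: Proofs of Theorems

### A.1. Two lemmas

**Proof of Lemma 1.** The linear estimator attaining (3.1) gives the upper bound.

The function $\sigma\|a\|+b(a)$ is the support function of the compact convex symmetric set $\{v+Z\gamma:\|v\|\le\sigma,\ \gamma\in\Gamma\}$. By homogeneity,

$$\sigma\|a\|+b(a)\ge\omega\,x'a\qquad\text{for all }a\in\mathbb R^n.\tag{A.1}$$

Hence $\omega x=v+Z\gamma_0$ for some $\|v\|\le\sigma$ and $\gamma_0\in\Gamma$. At $(\theta,\gamma)=\pm(\omega,-\gamma_0)$ we have $y\sim N(\pm v,\sigma^2I_n)$. Give these two points equal prior probability. The Bayes risk is $\rho\omega^2$ if $\|v\|=\sigma$. It is no smaller if $\|v\|<\sigma$, because that experiment is equivalent to one with additional noise. ∎

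**Lemma A.1.** *Let $x'w>0$, let $u$ be the shortest vector in $C(w,P)$ with $x'u=1$, and let $S=\{j\in P:z_j'u=0\}$. Then $Q_Sx\ne0$, $u=a_S$, and*

$$u'v\ge\|u\|^2\,x'v\qquad\text{for all }v\in C(w,P).\tag{A.2}$$

**Proof.** The feasible set is closed and convex and contains $w/x'w$, so $u$ exists. Let

$$L=\{v:x'v=1,\ z_j'v=0\text{ for }j\in S\}.$$

Because $z_j'u\ne0$ for $j\in P\setminus S$, all points of $L$ near $u$ are feasible. So $u$ minimizes the norm on $L$ locally, and hence globally. Every $v\in L$ satisfies $v'Q_Sx=1$. Thus $Q_Sx\ne0$, and the Cauchy–Schwarz inequality shows that the minimizer is $a_S$.

For $v\in C(w,P)$ and small $c>0$, the vector $(u+cv)/(1+cx'v)$ is feasible. The derivative of its squared norm at $c=0$ is $2(u'v-\|u\|^2x'v)$, which must be nonnegative. ∎

### A.2. Proof of Theorem 1

Write $C_i=C(w_i,P_i)$ and $V_i=\|u_i\|^2$. By induction, $x'w_i=1-s_i$. Hence Lemma A.1 applies at each step and gives $u_i=a_{S_i}$.

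*The cones are nested.* If $j\in J_i$ and $0\le\lambda\le\lambda_i$, the definition of $\lambda_i$ shows that $z_j'(w_i-\lambda u_i)$ lies between zero and $z_j'w_i$, and that

$$|z_j'(w_i-\lambda u_i)|=|z_j'w_i|-\lambda|z_j'u_i|.\tag{A.3}$$

If $j\in S_i$, then $z_j'w_{i+1}=z_j'w_i$. Since $P_i\subseteq S_i\cup J_i$, it follows that $w_{i+1}\in C_i$ and, if the algorithm continues, that $C_{i+1}\subseteq C_i$.

*Termination.* Let $N_i=\{j\in P_i:z_j'w_i=0\}$. Then $N_i\subseteq S_i$, so $N_i\subseteq N_{i+1}$. Consider a step other than the last.

If $\lambda_i>0$, then $j_i\in N_{i+1}$ and $z_{j_i}'w_i\ne0$. The latter implies that $z_{j_i}$ is outside the span of $\{z_j:j\in N_i\}$. There are therefore at most $r$ such steps.

If $\lambda_i=0$, then $j_i\notin P_i$, because $z_j'w_i/z_j'u_i>0$ for $j\in P_i\setminus S_i$. There are at most $p$ such steps.

*Part (i).* If $j\notin J_i$, then $|z_j'u_i|\le\delta$. Together with (A.3), this gives, for every $j$ and $0\le\lambda\le\lambda_i$,

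$$\lambda|z_j'u_i|\le|z_j'w_i|-|z_j'(w_i-\lambda u_i)|+2\lambda\delta.$$

Sum over the steps that cover $[0,h)$, truncating the last one at $h$. The differences telescope, and (i) follows.

*Part (ii).* Apply (A.2) with $v=w_{i+1}\in C_i$ to obtain

$$\begin{aligned}\|w_i\|^2-\|w_{i+1}\|^2&=2\lambda_iu_i'w_{i+1}+\lambda_i^2V_i\\&\ge\{2\lambda_i(1-s_{i+1})+\lambda_i^2\}V_i=\int_{s_i}^{s_{i+1}}2(1-s)V(s)\,ds.\end{aligned}$$

Summing over $i$ gives (ii).

*Part (iii).* If $l\ge i$, then $u_l\in C_i$, so (A.2) gives $u_i'u_l\ge V_i$. Therefore

$$\|u_l-u_i\|^2\le V_l-V_i.\tag{A.4}$$

*Part (iv).* Suppose that step $i$ adds a new index $j=j_i\notin P_i$. Then $|z_j'u_i|>\delta$. Either $\lambda_i>0$ and $z_j'w_{i+1}=0$, or $\lambda_i=0$ and $(z_j'w_{i+1})(z_j'u_i)\le0$. In both cases, $u_{i+1}\in C_{i+1}$ implies $(z_j'u_{i+1})(z_j'u_i)\le0$. By (A.4),

$$\delta^2\le|z_j'(u_{i+1}-u_i)|^2\le n(V_{i+1}-V_i).$$

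Since $V_i$ is nondecreasing and $P_1$ is empty, $\delta^2|S_i|\le\delta^2|P_i|\le nV_i$.

*Proof of (3.2).* The first inequality follows from (ii) and the monotonicity of $V$. For the second, write $V$ as a nonnegative combination of indicators of intervals $[c,1)$. For each of these,

$$4(1-h)(h-c)_+\le(1-c)^2=\int_c^12(1-s)\,ds.$$

Adding these inequalities and using (ii) gives $4(1-h)\int_0^hV\le\|a\|^2$. ∎

### A.3. Proof of Theorem 2

Fix $\theta$ and $\gamma\in\Gamma$, and let $d(s)$ be the root MSE of $\hat\theta_{S(s)}$. Then

$$d(s)\le\sigma\sqrt{V(s)}+\sum_j|\gamma_j||z_j'u(s)|.$$

Theorem 1(i), (3.2) with $h=4/5$, and Jensen's inequality give

$$Ed(U_1)\le\tfrac54\sigma\|a\|+\tfrac54b(a)+2\delta\|\gamma\|_1=\tfrac54\omega+2\delta\|\gamma\|_1.\tag{A.5}$$

Let $\Delta_l=\hat\theta_{S(U_l)}-\theta$. At least two of the $|\Delta_l|$ are at least as large as the absolute value of the median of the $\Delta_l$. Hence

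$$(\hat\theta_{\hat S}-\theta)^2\le|\Delta_1\Delta_2|+|\Delta_1\Delta_3|+|\Delta_2\Delta_3|.$$

Conditionally on the $U_l$, the Cauchy–Schwarz inequality bounds the mean of $|\Delta_1\Delta_2|$ by $d(U_1)d(U_2)$, and similarly for the other pairs. By independence of the $U_l$,

$$E(\hat\theta_{\hat S}-\theta)^2\le3\big(\tfrac54\omega+2\delta\|\gamma\|_1\big)^2.$$

With $\delta=0$, this and Lemma 1 prove (i).

With $\delta=\omega/(8\eta)$, the bound is at most $27\omega^2/4\le15.1R^*$. For $s\le4/5$, (3.2) gives $V(s)\le25\omega^2/\sigma^2$. Theorem 1(iv) then gives $|S(s)|\le1600t^2$, which proves (ii).

For (iii), let $z_j=\sqrt n\,e_j$ and $\gamma_j=\eta/(2K)$ for $j\le2K$. Let any further controls be copies of $z_1$ with coefficient zero, and take

$$x=\sqrt{n/2}\,\Big\{e_{2K+1}+(2K)^{-1/2}\sum_{j\le2K}e_j\Big\}.$$

The regression with all controls is unbiased and has variance $2\sigma^2/n$, so $R^*\le2\sigma^2/n$.

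If $|S|\le K$, at least $K$ of the vectors $z_1,\dots,z_{2K}$ are omitted. Then $x'Q_SZ\gamma\ge n\eta/(4\sqrt K)$ and $\|Q_Sx\|^2\le n$, so the bias is at least $\eta/(4\sqrt K)$. The error of the median is therefore at least $\eta/(4\sqrt K)$ plus the median of the three variables $a_{S_l}'\varepsilon$. That median has mean zero by symmetry of $\varepsilon$. Hence the MSE is at least $\eta^2/(16K)\ge t^2R^*/(32K)$. ∎

### A.4. Proof of Corollary 1

Under (A1), $v'x/n$ and $\|v\|^2/n$ converge in probability to $\nu^2$, and $\max_j|z_j'v|=O_p\{\sqrt{n\log(2p)}\}$. Thus $v/v'x$ is feasible with probability approaching one, and $n\|a\|^2\le\nu^{-2}+o_p(1)$. By (3.2) and $h_n\to0$, the same bound holds for $n\|a_S\|^2$. Theorem 1(iv) gives $|S|=O_p(\delta_n^{-2})=o_p(n)$.

When the program is feasible, Theorem 1(i) gives

$$E\big(|a_S'Z\gamma|\,\big|\,x\big)\le\eta_n\delta_n(h_n^{-1}+2)=o(n^{-1/2}).$$

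Also $1/\|a_S\|\le\|x\|=O_p(\sqrt n)$, so $a_S'Z\gamma/\|a_S\|=o_p(1)$. The variable $a_S'\varepsilon/(\sigma\|a_S\|)$ is standard normal because $(x,S)$ is independent of $\varepsilon$.

The OLS standard error is $\hat\sigma\|a_S\|$. The residual vector is the projection of $Z\gamma+\varepsilon$ on a subspace that is independent of $\varepsilon$ and has dimension $n-o_p(n)$. Since $\|Z\gamma\|\le\sqrt n\,\eta_n=o(\sqrt n)$, $\hat\sigma$ is consistent. ∎

### A.5. Proof of Theorem 3

*Part (i).* Run the algorithm with $\delta=0$ on a minimizer in (3.1). Put

$$B_j(s)=\eta|z_j'u(s)|/\omega,\qquad W(s)=\sigma^2V(s)/\omega^2.$$

Theorem 1 gives $\int_0^1B_j\le1$ and $W(s)\le(1-s)^{-2}$. It also gives

$$|B_j(\tilde s)-B_j(s)|\le t\{W(\tilde s)-W(s)\}^{1/2}\qquad(s\le\tilde s).\tag{A.6}$$

We claim that there is a set $G\subseteq[0,1/2)$ of measure at least $1/4$ on which $\max_jB_j\le8k$.

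Suppose first that $k=\min(n,p)$. Then $u(s)$ is constant on each of at most $r+1\le2k$ intervals that partition $[0,1/2)$. Those shorter than $1/(8k)$ have total length at most $1/4$. On each of the others, $\int B_j\le1$ implies $B_j\le8k$ for every $j$.

Suppose next that $k=t^{2/3}$, and put $h=1/(4k)\le1/4$. Then

$$\int_0^{1/2}\{W(s+h)-W(s)\}\,ds\le\int_{1/2}^{1/2+h}W(s)\,ds\le16h.$$

By Markov's inequality, $G=\{s\in[0,1/2):W(s+h)-W(s)\le64h\}$ has measure at least $1/4$. For $s\in G$, average (A.6) over $\tilde s\in[s,s+h]$ to obtain

$$B_j(s)\le\frac1h\int_s^{s+h}B_j+8t\sqrt h\le4k+\frac{4t}{\sqrt k}=8k.$$

This proves the claim.

For any $s\in G$, the maximum MSE of $\hat\theta_{S(s)}$ is

$$\omega^2\{W(s)+\max_jB_j(s)^2\}\le68k^2\omega^2.$$

Now let $U$ be uniform on $G$. The MSE of $\hat\theta_{S(U)}$ is convex in $\gamma$, so it is largest at a vertex of $\Gamma_\eta$. Since $EB_j(U)\le4$, its maximum is

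$$\omega^2\{EW(U)+\max_jEB_j(U)^2\}\le(4+32k)\omega^2\le36k\omega^2.$$

Lemma 1 completes the proof of (i).

*Part (ii).* Use the design (5.1) with $m=\lfloor k\rfloor\ge k/2$, and put $D=\eta/\sqrt2$. By (5.2), for each $j\le m$ there is a vector $\gamma^{(j)}\in\Gamma_\eta$, supported on coordinate $j$, under which a regression has bias $D$ if its first omitted index is $j$, and bias zero otherwise. By (5.3),

$$R_0\ge D^2\ge m^2R^*/4\ge k^2R^*/16.$$

For $R_2$, consider the $2m+1$ values of $(\theta,\gamma)$ given by $(D,0)$, and by $(0,\gamma^{(j)})$ and $(D,-\gamma^{(j)})$ for $j\le m$. Condition on $(S_1,S_2)$, and let $\ell_1,\ell_2$ be the first omitted indices.

- If $\ell_1\ne\ell_2$, the points $(0,\gamma^{(\ell_1)})$ and $(D,-\gamma^{(\ell_2)})$ both give $(\hat\theta_{S_1},\hat\theta_{S_2})$ the mean $(D,0)$.
- If $\ell_1=\ell_2$, the points $(0,\gamma^{(\ell_1)})$ and $(D,0)$ both give it the mean $(D,D)$.

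In either case, two of the points give the same distribution of the two coefficients, and their values of $\theta$ differ by $D$. The conditional MSEs of any estimator at these points sum to at least $D^2/2$. Summing over all $2m+1$ points and averaging over $(S_1,S_2)$ gives

$$R_2\ge\frac{D^2}{2(2m+1)}\ge\frac{\eta^2}{12m}\ge\frac{mR^*}{24}\ge\frac{kR^*}{48}.\qquad∎$$

### A.6. Proof of Theorem 4

Here $b(v)=\sum_j\tau_j|z_j'v|$, and $u=a_S$ by Lemma A.1. Each $z_j'u$ is zero or has the sign of $z_j'a$. Hence $b(a-\lambda u)=b(a)-\lambda b(u)$ for small $\lambda>0$. By (A.1),

$$\sigma\|a-\lambda u\|+b(a)-\lambda b(u)\ge\omega(1-\lambda),$$

with equality at $\lambda=0$. Differentiating at zero gives $\sigma a'u/\|a\|+b(u)\le\omega$.

Now $a'u\ge\|u\|^2$ by (A.2), and $\sigma\|a\|\le\omega$. It follows that $\sigma^2\|u\|^2\le\omega\{\omega-b(u)\}$, and in particular $b(u)\le\omega$. The maximum MSE is therefore

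$$\sigma^2\|u\|^2+b(u)^2\le\omega^2-b(u)\{\omega-b(u)\}\le\omega^2\le R^*/\rho.$$

For sharpness, take $p=1$ and $\|x\|^2=\|z_1\|^2=n$. Let $\phi\in(0,\pi/2)$ be the angle between these vectors, and put $\tau_1=\tau=\sigma/(\sqrt n\sin\phi)$. Let $\hat\gamma$ be the coefficient of $z_1$ in the full regression. Then

$$\hat\theta_\emptyset\sim N(\theta+\gamma\cos\phi,\ \tau^2\sin^2\phi),\qquad \hat\gamma\sim N(\gamma,\tau^2),$$

and they are independent. Both available regressions have maximum MSE $\tau^2$.

Casella and Strawderman (1981) showed that, for a unit-variance normal observation with mean in $[-1,1]$, the hyperbolic tangent of the observation is minimax and has maximum risk $\rho$. Hence $\hat\theta_\emptyset-\tau\cos\phi\,\tanh(\hat\gamma/\tau)$ has maximum MSE $\tau^2(\sin^2\phi+\rho\cos^2\phi)$. Let $\phi\to0$. ∎

### A.7. Proof of Corollary 2

Let $\hat S$ be the selected set. For every candidate $S$,

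$$|\hat\theta_{\hat S}-\theta|\le|\hat\theta_S-\theta|+2|\tilde\theta-\theta|.\tag{A.7}$$

Fix $\gamma\in\Gamma$. The hyperrectangle with $\tau_j=|\gamma_j|$ lies in $\Gamma$, so Theorem 4 provides a nonrandom $S$ with MSE at most $\tilde R/\rho$ at $\gamma$. Minkowski's inequality in (A.7) bounds the MSE of $\hat\theta_{\hat S}$ by $(2+\rho^{-1/2})^2\tilde R\le12.2\tilde R$.

Now let $\Gamma=\Gamma_{q,\eta}$. For each $A$ with $|A|=q$, include the controls in $A$ with unrestricted coefficients, as in Section 3.1, and impose (1.2) on the others. We have $Q_Ax\ne0$, since otherwise $\tilde R$ would be infinite. Let $\omega_A$ be the resulting value of (3.1). Lemma 1 gives $\rho\omega_A^2\le\tilde R$.

Run the algorithm with $\delta=0$ on the corresponding minimizer, and list the at most $r+1$ sets $A\cup S(s)$. Every $\gamma\in\Gamma_{q,\eta}$ belongs to the subclass of some $A$. By (A.5), one of the sets listed for that $A$ has root MSE at most $5\omega_A/4$ at $\gamma$. Then (A.7) gives the bound $(2+\tfrac54\rho^{-1/2})^2\tilde R\le15\tilde R$. ∎

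## References

Armstrong, T. B., Kolesár, M. and Kwon, S. (2026). Bias-aware inference in regularized regression models. arXiv:2012.14823, version of October 2026.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econom. Stud.* **81**, 608-650.

Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. *Ann. Statist.* **9**, 870-878.

Cha, J., Chiang, H. D. and Sasaki, Y. (2022). Inference in high-dimensional regression models without the exact or $L^p$ sparsity. arXiv:2108.09520.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *J. Amer. Statist. Assoc.* **98**, 900-916.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18**, 1416-1437.

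Horowitz, J. L. and Huang, J. (2013). Penalized estimation of high-dimensional models under a generalized sparsity condition. *Statist. Sinica* **23**, 725-748.

Javanmard, A. and Zhang, L. (2012). The minimax risk of truncated series estimators for symmetric convex polytopes. arXiv:1201.2462.

Leamer, E. E. and Chamberlain, G. (1976). A Bayesian interpretation of pretesting. *J. Roy. Statist. Soc. Ser. B* **38**, 85-94.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 104-127. University of North Carolina Press, Chapel Hill.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**, 1567-1594.
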